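\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
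\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}

\title{Sharp Effect Size and Clustering Error of PIFA Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering nodes by the features of their neighbors is a basic step in self-supervised learning on graphs. The GIANT framework of Chien et al.\ applies balanced $k$-means to Positive Instance Feature Aggregation (PIFA) embeddings, which are neighborhood sums scaled to unit length. Its main theorem shows that the effect size of these embeddings diverges in a contextual stochastic block model with degrees $\omega(\sqrt{n\log n})$, dimension $d=o(n)$ and constant signal strengths. We determine this effect size without those restrictions. Let $\rho$ be the effect size of the raw features and $\kappa=n(p-q)^2/(2(p+q))$, where $p,q$ are the edge probabilities. The PIFA effect size diverges \emph{if and only if} $\kappa\to\infty$ and $\rho^2\kappa\to\infty$. For $d\ge2$ it is then asymptotic to $\big(\frac{d-1}{d\rho^2\kappa}+4\varepsilon\big)^{-1/2}$, where $\varepsilon$ is the exponentially small error probability of a neighborhood majority vote. We also find the exact error exponent of balanced $2$-means on PIFA embeddings of sparse graphs. This gives a sharp threshold for exact recovery, and shows that clustering can be perfect while the effect size tends to zero.
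\end{abstract}

\section{Introduction}
Graph neural networks need numerical node features, and the quality of these features limits what they can learn. GIANT~\citep{chien} obtains them by training a language model to predict the neighborhood of a node from its text. To make the task tractable, it first groups the nodes by running balanced $k$-means on their PIFA embeddings~\citep{pecos}. The resulting clusters supply the training signal, so it matters when they agree with the true classes.

\citet[Theorem 4.4]{chien} study this question in the two-class contextual stochastic block model (cSBM). They use the \emph{effect size}, the distance between the class centroids divided by the spread within the classes. Their assumptions on the edge probabilities $p,q$, the dimension $d$, the feature signal $r$ and the noise level $\sigma$ are
\begin{equation}\label{eq:old}
p,q=\omega\Big(\sqrt{\tfrac{\log n}{n}}\Big),\qquad \tfrac{|p-q|}{p+q}=\Theta(1),\qquad d=o(n),\qquad r,\sigma=\Theta(1).
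\end{equation}
They conclude that the effect size is $\Theta(1)$ for the raw features and, on an event of high probability, $\omega(1)$ for PIFA. The theorem gives neither a rate nor a converse, and it excludes sparse graphs. It also does not say how many nodes are misclustered.

We address each of these points.

\textbf{1.} We give a necessary and sufficient condition for the PIFA effect size to diverge. With the signal strengths of~\eqref{eq:old}, it says only that the average degree tends to infinity. The dimension is arbitrary.

\textbf{2.} For $d\geq2$ and diverging graph signal, we compute the effect size up to a factor $1+o(1)$. The formula shows that scaling to unit length makes the contribution of graph noise exponentially small. It also determines when PIFA beats the raw features by an unbounded factor.

\textbf{3.} We bound the error of balanced $2$-means on PIFA embeddings, with matching upper and lower exponents on sparse graphs. The upper bound is attained in polynomial time and without labels. At logarithmic degree we obtain the sharp threshold for exact recovery by this procedure.

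The proofs are in the Appendix.

\section{Background and related work}
\textbf{General notation.} Matrices and vectors are set in bold, and $\bA_i$ is row $i$ of $\bA$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Limits are taken as $n\to\infty$, and all model parameters may depend on $n$. The letters $c,C$ denote positive constants that may change between lines, and $a\asymp b$ means $a=\Theta(b)$. An event holds with high probability (w.h.p.) if its probability is $1-o(1)$.

\textbf{Graph convolution in the cSBM.} The cSBM is due to \citet{deshpande}. \citet{baranwal} showed that one convolution improves linear separability at degree $\omega(\log^2 n)$. \citet{wu} bounded the mean gap and variance after repeated convolution at degree $\Omega(\log n)$. \citet{vinas} obtained sharp rates of class separation for polynomial filters, distinguishing feature noise from graph noise, as we do. Corrected convolutions give linear separability at degree at least $\log^3n$~\citep{corrected}, and their degree-normalized version does so at degree $\Omega(\log^Bn)$ with $B>4$~\citep{chen}. See also \citet{dalle} for accuracy estimates at finite depth. In these analyses the embedding is linear in the features. PIFA is not, and its effect size behaves differently: compare~\eqref{eq:main} with~\eqref{eq:linear} below.

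\textbf{Community recovery.} For the graph alone, the exact recovery threshold was found by \citet{abh} and \citet{mns}, and the optimal error exponent by \citet{zhang}. For the cSBM, \citet{afw} and \citet{braun} designed optimal unsupervised estimators. Closest to our clustering theorem, \citet{wang} give exact recovery conditions for ridge regression on linearly convolved features when a constant fraction of the labels is known. We study an unsupervised procedure on normalized embeddings, and our lower bound concerns that procedure only. Our proof uses the contraction approach to Lloyd's algorithm of \citet{lu}, and a leave-one-out argument in the spirit of \citet{afw}.

\section{Methods}\label{sec:method}
Let $\bA\in\{0,1\}^{n\times n}$ be the adjacency matrix of a simple undirected graph with $n$ even, and let $\bX_i\in\mathbb{R}^d$ be the feature of node $i$. The PIFA embedding is
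\[
\bZ_i=\bv_i/\|\bv_i\|,\qquad \bv_i=\textstyle\sum_j\bA_{ij}\bX_j .
\]
This is undefined at an isolated node, to which we assign an independent uniformly random unit vector.

\textbf{Balanced $2$-means.} Call $\bz\in\{\pm1\}^n$ balanced if $\sum_iz_i=0$. The within-cluster sum of squares of a balanced $\bz$ is $n-(\|\bZ^\top\mathbf{1}\|^2+\|\bZ^\top\bz\|^2)/n$. Balanced $2$-means therefore maximizes $\|\bZ^\top\bz\|$. A \emph{Lloyd step} replaces $\bz$ by a balanced $\bz^+$ that gives the label $+1$ to the $n/2$ nodes with the largest scores $\ip{\bZ_i}{\bZ^\top\bz}$, with ties broken arbitrarily. We call $\bz$ a \emph{fixed point} if $\bz^+=\bz$ is a valid step. We have
\begin{equation}\label{eq:mono}
\|\bZ^\top\bz^+\|\,\|\bZ^\top\bz\|\ge\ip{\bz^+}{\bZ\bZ^\top\bz}\ge\|\bZ^\top\bz\|^2 .
\end{equation}
Hence a step never decreases the objective, and every global optimum is a fixed point. The \emph{spectral start} splits the nodes at the median of their projections on a top right singular vector of $\bZ$.

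\section{Theoretical analysis}
\textit{Description of the cSBM.} The classes are given by a balanced $\by\in\{\pm1\}^n$. Edges appear independently, with probability $p$ within a class and $q$ between classes. Independently of the graph, $\bX_i=y_i\frac{r}{\sqrt d}\mathbf{1}+\frac{\sigma}{\sqrt d}\mathbf{g}_i$ with i.i.d.\ standard Gaussian vectors $\mathbf{g}_i$. This is the model of \citet{chien}. We replace~\eqref{eq:old} by the following consequence of it, which excludes only uninformative and nearly complete graphs.

\begin{assumption}\label{ass}
$r,\sigma>0$, $p\ne q$, and $\min(p,q)\le1-c_0$ for a constant $c_0>0$.
\end{assumption}

\begin{definition}[\citealp{chien}]
For nodes $i,j$ with $y_i\neq y_j$, the effect size of $\bZ$ is
\[
\ES(\bZ)=\frac{\|\E\bZ_i-\E\bZ_j\|}{\sqrt{\E\|\bZ_i-\E\bZ_i\|^2}+\sqrt{\E\|\bZ_j-\E\bZ_j\|^2}}.
\]
\end{definition}

Assumption~\ref{ass} is in force throughout. We use the parameters
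\[
\Delta=\frac{n(p+q)}2,\quad \gamma=\frac{|p-q|}{p+q},\quad \kappa=\gamma^2\Delta,\quad \rho=\frac r\sigma=\ES(\bX),\quad \lambda=\rho^2\kappa,\quad s=\rho\sqrt d .
\]
The \emph{sparse regime} means $p,q=o(1)$ and $p\asymp q$. Put
\[
S_i=\sgn(p-q)\,y_i\sum_j\bA_{ij}y_j,\qquad \varepsilon=\Pb(S_i<0)+\tfrac12\Pb(S_i=0).
\]
Thus $S_i$ is a difference of two binomial variables, and $\varepsilon$ is the error of a majority vote among the true labels of the neighbors (a minority vote if $p<q$). Two exponents will appear:
\[
I=\Delta\sup_{t\ge0}\Big[1-e^{t^2/(2s^2)}(\cosh t-\gamma\sinh t)\Big],\qquad I_\infty=\frac n2(\sqrt p-\sqrt q)^2 .
\]
The second is the value of the first at $s=\infty$. It is the usual exponent of the block model~\citep{zhang}, and $\kappa/2\le I_\infty\le\kappa$.

\begin{proposition}\label{prop:exp}
We have $I\asymp\min(\kappa,d\lambda)$, and $I/I_\infty\to1$ if $s\to\infty$. If $\kappa\to\infty$, then $\varepsilon\le e^{-(1+o(1))I_\infty}$, with equality in the sparse regime.
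\end{proposition}

Finally, define
\begin{equation}\label{eq:psi}
\psi_d(t)=t\sqrt{\frac2\pi}\int_0^{\sqrt d}\Big(1-\frac{x^2}d\Big)^{\frac{d-1}2}e^{-x^2t^2/2}\,dx,\qquad h_d(t)=t^2\big(\psi_d(t)^{-2}-1\big).
\end{equation}
For $d\ge2$ and $t>0$, the factor $h_d(t)$ lies between two positive absolute constants. It tends to $1$ as $d\to\infty$, uniformly in $t$, and to $1-1/d$ as $t\to\infty$, uniformly in $d$ (Lemma~\ref{lem:psi}).

\medskip
\textit{Theoretical results.} Our main theorem covers bounded and diverging $\kappa$, with no condition on $\rho$.

\begin{theorem}\label{thm:main}
\textup{(a)} If $\kappa=O(1)$, then $\ES(\bZ)=O(\min(1,\rho))$.

\textup{(b)} If $\kappa\to\infty$ and $d\ge2$, then
\begin{equation}\label{eq:main}
\ES(\bZ)=(1+o(1))\left(\frac{h_d(\rho\sqrt\kappa)}{\rho^2\kappa}+4\varepsilon\right)^{-1/2}.
\end{equation}

\textup{(c)} Let $\kappa\to\infty$ and $d=1$. If $\lambda=O(1)$, then \eqref{eq:main} holds and $\ES(\bZ)\asymp\sqrt\lambda$. If $\lambda\to\infty$, then $\ES(\bZ)\ge e^{(1/2+o(1))I}$, with equality in the sparse regime.
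\end{theorem}

\begin{corollary}\label{cor:main}
\textup{(a)} $\ES(\bZ)\to\infty$ if and only if $\kappa\to\infty$ and $\rho^2\kappa\to\infty$. The same criterion holds after conditioning on any event of probability $1-o(1)$.

\textup{(b)} For $d\ge2$, $\ES(\bZ)/\ES(\bX)\to\infty$ if and only if $\kappa\to\infty$ and $\rho^2\varepsilon\to0$.

\textup{(c)} If $d\ge2$, $r,\sigma=\Theta(1)$ and $\kappa\to\infty$, then
\[
\ES(\bZ)=(1+o(1))\,\frac r\sigma\sqrt{\frac d{d-1}\cdot\frac{n(p-q)^2}{2(p+q)}} .
\]
\end{corollary}

Under~\eqref{eq:old} we have $\kappa=\omega(\sqrt{n\log n})$. So part (a) contains the theorem of \citet{chien}, and part (c) supplies its rate and constant.

To see the role of normalization, consider the unnormalized sums $\bv_i$. In the sparse regime with $\kappa\to\infty$, a direct variance computation gives
\begin{equation}\label{eq:linear}
\ES(\bA\bX)^{-2}=\frac{(\Delta-p)/\rho^{2}+\Var S_i}{(\E S_i)^2}=(1+o(1))\Big(\frac1{\rho^2\kappa}+\frac1\kappa\Big).
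\end{equation}
Normalization replaces the graph noise $1/\kappa$ by $4\varepsilon=e^{-\Theta(\kappa)}$. For example, take $p=a\frac{\log n}n$, $q=b\frac{\log n}n$, $\rho=n^\theta$ with $\theta>0$, and $d\ge2$. Then $\ES(\bA\bX)\asymp\sqrt{\log n}$, whereas $\ES(\bZ)=n^{\min\{\theta,(\sqrt a-\sqrt b)^2/4\}+o(1)}$.

We turn to the clusters themselves. Let $\err(\bz)$ be the fraction of misclustered nodes, minimized over the two ways of naming the clusters. Fix $c_1\in(0,1)$. Call a balanced $\bz$ \emph{admissible} if $\|\bZ^\top\bz\|$ is at least $c_1$ times its maximum over balanced vectors.

\begin{theorem}\label{thm:km}
Suppose that $I\to\infty$ and $\lambda=\omega\big(p+q+\frac{\log^2n}n\big)$. For each fixed $\eta\in(0,1)$, the following hold w.h.p.

\textup{(a)} Every admissible fixed point $\bz$, and in particular every optimum of balanced $2$-means, satisfies
\[
\err(\bz)\le e^{-(1-\eta)I}.
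\]
The same bound holds after $\lceil\log n\rceil$ or more Lloyd steps from any admissible start. The spectral start is admissible.

\textup{(b)} In the sparse regime, if $\limsup I/\log n<1$, every admissible fixed point satisfies $\err(\bz)\ge e^{-(1+\eta)I}$.
\end{theorem}

Both hypotheses hold whenever the effect size diverges. Under~\eqref{eq:old}, $I=\omega(\log n)$, so all nodes are clustered correctly. Since $\err(\bz)<1/n$ forces $\err(\bz)=0$, the theorem also locates the point at which this stops being true.

\begin{corollary}
Let $p=a\frac{\log n}n$ and $q=b\frac{\log n}n$ for distinct constants $a,b>0$. Suppose that $\rho^2=\omega(\frac{\log n}n)$ and $s\to s_*\in(0,\infty]$. Put
\[
I_*=\lim\frac I{\log n}=\frac12\sup_{t\in\mathbb{R}}\Big[a+b-e^{t^2/(2s_*^2)}(ae^{-t}+be^{t})\Big].
\]
Balanced $2$-means on $\bZ$ recovers the classes exactly w.h.p.\ if $I_*>1$. If $I_*<1$, it misclusters $n^{1-I_*+o(1)}$ nodes w.h.p. For $s_*=\infty$ the threshold is $(\sqrt a-\sqrt b)^2=2$.
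\end{corollary}

The effect size depends on the features mainly through $\rho$, while the clustering error depends on $\rho\sqrt d$. If $\rho=n^{-1/3}$, $d\asymp n^{3/4}$ and $(\sqrt a-\sqrt b)^2>2$, then $\ES(\bZ)\to0$ and recovery is exact. If $\rho=n^\theta$ with $\theta>0$ and $(\sqrt a-\sqrt b)^2<2$, then $\ES(\bZ)$ grows polynomially and exact recovery fails.

\appendix
\section*{Appendix}
\section{Conclusions}
We determined when the PIFA effect size diverges in the two-class cSBM, how fast it grows, and how many nodes balanced $2$-means then misclusters. The matching lower bound on the clustering error is proved only in the sparse regime. We have not analyzed random initialization. With more than two classes, graph noise need not be parallel to the class mean, so deeper levels of the cluster tree require a separate analysis.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
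Each of our asymptotic claims holds once every subsequence has a further subsequence along which it holds. In all proofs we may therefore assume that the scalar parameters converge in $[0,\infty]$. We take $n$ large where needed.

Put $\mu=\gamma\Delta$, so that $\kappa=\mu^2/\Delta\le\mu\le\Delta$. Let $\bu=\sgn(p-q)\mathbf{1}/\sqrt d$, and let $\perp$ denote projection orthogonal to $\bu$. With $N_i$ the degree of node $i$, define
\[
T_i=\frac{\rho S_i}{\sqrt{N_i}},\qquad \bze_i=\frac1{\sqrt{dN_i}}\sum_j\bA_{ij}\mathbf{g}_j .
\]
For an isolated node, let $T_i=0$ and let $\bze_i$ be an independent $N(0,\mathbf{I}/d)$ vector. In both cases
\begin{equation}\label{eq:rep}
\bZ_i=\frac{y_iT_i\bu+\bze_i}{\|y_iT_i\bu+\bze_i\|},\qquad \bze_i\sim N(0,\mathbf{I}/d)\text{ given }\bA .
\end{equation}
We also set $\xi_j=\ip{\mathbf{g}_j}{\bu}$ and
\[
W_i=\frac1\mu\Big(S_i+\frac{y_i}s\sum_j\bA_{ij}\xi_j\Big),\qquad b_i=T_i+y_i\ip{\bze_i}{\bu}.
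\]
If $N_i>0$ then $b_i=W_i\sqrt{\lambda\Delta/N_i}$, and otherwise $W_i=0$. We drop the index $i$ when only one node is involved. The following three lemmas are proved in Appendix~\ref{app:lem}.

\begin{lemma}[Projected Gaussian]\label{lem:psi}
For $\bze\sim N(0,\mathbf{I}/d)$ we have $\E\frac{t\bu+\bze}{\|t\bu+\bze\|}=\psi_d(t)\bu$. The function $\psi_d$ is odd, nondecreasing and $\sqrt2$-Lipschitz. Uniformly in $d\ge1$ and $t>0$,
\[
\psi_d(t)\asymp\min(1,t),\qquad 1-\psi_d(t)=\frac{d-1}{2dt^2}+O(t^{-3}).
\]
On bounded intervals, $\psi_d$ is bounded away from $1$ uniformly in $d$. The function $h_d$ has the properties stated after~\eqref{eq:psi}.
\end{lemma}

\begin{lemma}[Near ties]\label{lem:tie}
If $\kappa\to\infty$, then $\Pb(0<|S|\le\mu/\kappa^2)=O(\varepsilon/\kappa)$.
\end{lemma}

\begin{lemma}[Large deviations]\label{lem:ld}
Let $I\to\infty$, where $s=\infty$ is allowed, and fix $\eta\in(0,1)$. For all sufficiently small fixed $\delta>0$:

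\textup{(i)} $\Pb(W\le\delta)\le e^{-(1-\eta)I}$ for large $n$;

\textup{(ii)} in the sparse regime, $\Pb(W\le-\delta\mid\xi_1,\dots,\xi_n)\ge e^{-(1+\eta)I}$ w.h.p.
\end{lemma}

\textbf{Reduction to a scalar.} By~\eqref{eq:rep} and Lemma~\ref{lem:psi}, $\E\bZ_i=y_im\bu$ with $m=\E\psi_d(T)$. Since $\|\bZ_i\|=1$,
\begin{equation}\label{eq:m}
\ES(\bZ)=\frac{|m|}{\sqrt{1-m^2}} .
\end{equation}
We have $\E N=\Delta-p$ and $\E S=\mu\pm p$, and both variances are at most $\Delta-p$. Together with Chernoff's bound, this gives
\begin{equation}\label{eq:mom}
\E(N-\Delta)^2\le\Delta,\qquad \E(S-\mu)^2\le\Delta,\qquad \Pb(N>5\Delta)\le e^{(e-1)\Delta-5\Delta}\le e^{-3\Delta}.
\end{equation}
If $N\ge\Delta/2$, then $|T/\rho-\sqrt\kappa|\le\sqrt2(|S-\mu|+|N-\Delta|)/\sqrt\Delta$, because $\mu\le\Delta$. If $N<\Delta/2$, then $|T/\rho-\sqrt\kappa|\le2\sqrt\Delta\le4|N-\Delta|/\sqrt\Delta$, because $|S|\le N$. Hence
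\begin{equation}\label{eq:T}
\E(T-\sqrt\lambda)^2\le64\rho^2=64\lambda/\kappa,\qquad |m-\psi_d(\sqrt\lambda)|\le8\sqrt2\,\rho .
\end{equation}

\textbf{Bounded $\kappa$.} By~\eqref{eq:T} and Lemma~\ref{lem:psi}, $|m|=O(\rho)$. In view of~\eqref{eq:m}, it remains to bound $|m|$ away from $1$. Since $-\Pb(S<0)\le m\le\Pb(S>0)$, it suffices to show that $\Pb(S\le0)$ and $\Pb(S\ge0)$ are bounded below. If $\Delta$ is bounded, both are at least $\Pb(N=0)\ge c$. If $\Delta\to\infty$, then $\gamma\to0$, so $p,q\le1-c_0/2$ and $\Var S\asymp\Delta$. Also $|\E S|=O(\sqrt\Delta)$, and the central limit theorem gives the claim. This proves (a).

\textbf{Diverging $\kappa$, bounded $\lambda$.} Here $\rho=o(\sqrt\lambda)$, so $m=(1+o(1))\psi_d(\sqrt\lambda)\asymp\sqrt\lambda$. As $\psi_d(\sqrt\lambda)$ is bounded away from $1$,
\[
\ES(\bZ)^{-2}=m^{-2}-1=(1+o(1))\,h_d(\sqrt\lambda)/\lambda\asymp1/\lambda .
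\]
By~\eqref{eq:mom}, $\varepsilon\le1/\kappa=o(1/\lambda)$. This proves~\eqref{eq:main} in this case, for every $d\ge1$.

\textbf{Diverging $\kappa$ and $\lambda$.} By~\eqref{eq:T}, $T/\sqrt\lambda\to1$ in probability. Thus $m\to1$ and
\begin{equation}\label{eq:1m}
\ES(\bZ)^{-2}=(2+o(1))(1-m).
\end{equation}
If $d=1$, then $1-m=2\Pb(b<0)$ lies between $2\Pb(W<0)$ and $2\Pb(W\le0)$. Proposition~\ref{prop:exp} gives $I\to\infty$, and Lemma~\ref{lem:ld} completes the proof of (c).

Let $d\ge2$ and $\varphi=1-\psi_d$. Since $\psi_d$ is odd,
\begin{equation}\label{eq:split}
1-m=2\varepsilon+\E[\sgn(S)\varphi(|T|)],
\end{equation}
where $\sgn(0)=0$. Lemma~\ref{lem:psi} gives $0\le\varphi(t)\le\min(1,C/t^2)$ for $t>0$. If $S\ne0$ then $|S|\ge1$, so the event $N>5\Delta$ contributes in absolute value at most
\[
C\rho^{-2}\E[N;N>5\Delta]\le C\lambda^{-1}\kappa\Delta e^{-3\Delta/2}=o(1/\lambda)
\]
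to the last expectation. On $N\le5\Delta$ we have $\varphi(|T|)\le C\mu^2/(\lambda S^2)$. We divide this event into three parts.
\begin{itemize}
\item The part $0<|S|\le\mu/\kappa^2$ contributes $o(\varepsilon)$, by Lemma~\ref{lem:tie} and $\varphi(|T|)\le1$.
\item The part $\mu/\kappa^2<|S|\le\mu/2$ contributes at most $C\kappa^4\lambda^{-1}\Pb(S\le\mu/2)$ in absolute value. Bernstein's inequality gives $\Pb(S\le\mu/2)\le e^{-c\kappa}$, so this is $o(1/\lambda)$.
\item The part $|S|>\mu/2$ has probability $1-o(1)$. On it, $\lambda\sgn(S)\varphi(|T|)-\frac{d-1}{2d}$ is bounded, and it tends to $0$ in probability by Lemma~\ref{lem:psi}. This part contributes $(\frac{d-1}{2d}+o(1))/\lambda$.
\end{itemize}
Since $\frac{d-1}{d}\ge\frac12$, equations \eqref{eq:1m} and \eqref{eq:split} give $\ES(\bZ)^{-2}=(1+o(1))\big(\frac{d-1}{d\lambda}+4\varepsilon\big)$. As $h_d(\sqrt\lambda)=\frac{d-1}d+o(1)$, this proves (b). \qed

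\section{Proof of Corollary~\ref{cor:main}}
If $\kappa,\lambda\to\infty$, then $\varepsilon\to0$ and $I\to\infty$, so $\ES(\bZ)\to\infty$ by Theorem~\ref{thm:main}. Along a subsequence on which $\kappa$ or $\lambda$ is bounded, the same theorem shows that $\ES(\bZ)$ is bounded. Conditioning on an event of probability $1-o(1)$ changes the mean and the variance of a random unit vector by $o(1)$. So the conditional effect size, like~\eqref{eq:m}, diverges exactly when $|m|\to1$. This proves (a).

For (b), the ratio is bounded when $\kappa$ is. When $\kappa\to\infty$, its inverse square is of order $1/\kappa+\rho^2\varepsilon$. For (c), Proposition~\ref{prop:exp} gives $\varepsilon\le e^{-c\kappa}=o(1/\lambda)$. \qed

\section{Proof of Theorem~\ref{thm:km}}
By Proposition~\ref{prop:exp}, $\kappa\to\infty$ and $d\lambda\ge cI\to\infty$. Also $I\le\Delta$ by definition. Appendix~\ref{app:main} shows that $m\asymp\min(1,\sqrt\lambda)$. Write $m_i=y_i\ip{\bZ_i}{\bu}$, so that
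\begin{equation}\label{eq:mi}
m_i=\frac{b_i}{\sqrt{b_i^2+\|\bze_i^\perp\|^2}},\qquad \E m_i=m .
\end{equation}
Fix $\delta$ such that Lemma~\ref{lem:ld} holds with $\eta/4$ in place of $\eta$.

Given $\bA$, the vectors $\bze_i$ are jointly Gaussian with cross-covariances $\bG_{ik}\mathbf{I}/d$. Here $\bG_{ik}=(\bA^2)_{ik}/\sqrt{N_iN_k}$ for non-isolated nodes, and the rows and columns of isolated nodes are those of the identity. The matrix $\bG$ is symmetric and nonnegative, with unit diagonal. The row of a non-isolated node sums to at most the squared maximum degree divided by the smallest positive degree. If $\Delta\ge100\log n$, all degrees lie in $[\Delta/2,2\Delta]$ w.h.p. Otherwise they are all $O(\log n)$ w.h.p. Hence, w.h.p.,
\begin{equation}\label{eq:B}
\|\bG\|\le\max_i\sum_k\bG_{ik}\le B:=C(\Delta+\log^2n).
\end{equation}
The hypothesis on $\lambda$ says that $B=o(n\lambda)$.

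\textbf{Step 1: $\bZ$ is close to rank one.} We show that $\bR=\bZ-m\by\bu^\top$ satisfies $\|\bR\|/(m\sqrt n)\to0$ in probability. If $\lambda\to\infty$, this follows from $\E\|\bR\|_F^2=n(1-m^2)=o(n)$.

Suppose $\lambda$ is bounded, so that $d\to\infty$. By~\eqref{eq:T}, $\E(b_i-\sqrt\lambda)^2\le64\rho^2+1/d=o(\lambda)$. The variable $\|\bze_i^\perp\|^{-1}$ is independent of $b_i$ and tends to $1$ in $L^2$. By~\eqref{eq:mi}, $m_i/\sqrt\lambda-(1+\lambda)^{-1/2}\to0$ in probability. The convergence also holds in $L^2$, since $|m_i|/\sqrt\lambda$ is dominated by $|b_i|/(\sqrt\lambda\|\bze_i^\perp\|)$, which converges in $L^2$. Thus $\E\|\bR\bu\|^2=n\Var m_i=o(nm^2)$.

The rest of $\bR$ is the matrix $\bZ^\perp$ with rows $\bZ_i^\perp$. The rows with $\|\bze_i^\perp\|<1/2$ have norm at most $1$, and their expected number is $O(n/d)$. Every other row is $\bze_i^\perp$ times a scalar in $[0,2]$. For a fixed matrix $\mathbf{M}$ and a standard Gaussian matrix $\mathbf{G}$ with $k$ columns, the Chevet--Gordon inequality states that $\E\|\mathbf{M}\mathbf{G}\|\le\|\mathbf{M}\|_F+\sqrt k\|\mathbf{M}\|$ \citep[Proposition 10.1]{hmt}. Take $\mathbf{M}=(\bG/d)^{1/2}$. Given a graph satisfying~\eqref{eq:B}, the matrix with rows $\bze_i^\perp$ then has expected norm at most $\sqrt{n/d}+\sqrt B$. Since $n/d+B=o(n\lambda)$, the claim follows.

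We can therefore choose a deterministic $\tau\to0$ such that the event
\[
\mathcal{G}=\{\text{\eqref{eq:B} holds and }\|\bR\|\le\tau m\sqrt n\}
\]
has probability $1-o(1)$. On $\mathcal{G}$, the vector $\bff=(\bZ^\perp)^\top\by/(nm)$ has norm at most $\tau$.

\textbf{Step 2: few nodes are irregular.} Let $\beta=c_1\delta/20$ and let $K$ be a large constant. Call node $i$ \emph{regular} if
\[
N_i\le5\Delta,\qquad \|\bze_i^\perp\|\le1+K\sqrt\lambda,\qquad |\ip{\bze_i^\perp}{\bff}|\le\beta\sqrt\lambda .
\]
We claim that $\Pb(\mathcal{G},\ i\text{ irregular})\le Ce^{-3I}$. The first condition fails with probability at most $e^{-3I}$, by~\eqref{eq:mom}. By Gaussian concentration, the second fails with probability at most $e^{-K^2d\lambda/2}\le e^{-3I}$. If $\lim\lambda>0$, the third follows on $\mathcal{G}$ from the second and the Cauchy--Schwarz inequality.

Now let $\lambda\to0$, so that $d/I\to\infty$. Condition on a graph satisfying~\eqref{eq:B}. The vectors $\bze_k'=\bze_k-\bG_{ik}\bze_i^\perp$, $1\le k\le n$, are jointly independent of $\bze_i^\perp$. Define $\bZ'$ and $\bff'$ from them as $\bZ$ and $\bff$ were defined from the $\bze_k$. The inequality $\big\|\frac{\bx}{\|\bx\|}-\frac{\bx'}{\|\bx'\|}\big\|\le\frac{2\|\bx-\bx'\|}{\|\bx\|}$ gives
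\[
\|\bff-\bff'\|\le\frac{2\|\bze_i^\perp\|}{nm}\sum_k\frac{\bG_{ik}}{\|\bze_k^\perp\|}.
\]
For $\ell=2\lfloor d/4\rfloor$, the negative moments of the chi-square law give
\[
\E\|\bze_k^\perp\|^{-\ell}=\prod_{j=1}^{\ell/2}\frac d{d-1-2j}\le3^{\ell/2}.
\]
By Minkowski's and Markov's inequalities, the sum over $k$ exceeds $5B$ with probability at most $e^{-\ell}\le e^{-3I}$. Suppose that it does not, that the second condition holds, and that $\mathcal{G}$ holds. Then $\|\bze_i^\perp\|\le2$ and $\|\bff-\bff'\|\le20B/(nm)=o(\sqrt\lambda)$. Consequently $|\ip{\bze_i^\perp}{\bff-\bff'}|\le\beta\sqrt\lambda/2$, and $\|\bff'\|\le\tau'$ for a deterministic $\tau'\to0$. By independence,
\[
\Pb\big(|\ip{\bze_i^\perp}{\bff'}|>\beta\sqrt\lambda/2,\ \|\bff'\|\le\tau'\big)\le2\exp\Big(-\frac{\beta^2d\lambda}{8\tau'^2}\Big)\le e^{-3I}.
\]
This proves the claim. By Markov's inequality, w.h.p.\ there are at most $ne^{-2I}$ irregular nodes.

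\textbf{Step 3: signs of the scores.} This step is deterministic on $\mathcal{G}$. Let $\bz$ be admissible, with its sign chosen so that $\ip{\by}{\bz}\ge0$, and let $k=n\err(\bz)$. Put $\theta=\ip{\bZ\bu}{\bz}/(nm)$. Then $\theta\ge-\tau$ and
\[
|\theta|+\tau\ge\frac{\|\bZ^\top\bz\|}{nm}\ge c_1\frac{\|\bZ^\top\by\|}{nm}\ge c_1(1-\tau),
\]
so $\theta\ge c_1/2$. The signed score of node $i$ is
\[
Q_i:=\frac{y_i\ip{\bZ_i}{\bZ^\top\bz}}{nm}=\theta m_i+y_i\ip{\bZ_i^\perp}{\bff}+y_iw_i,\qquad \mathbf{w}=\frac{\bZ^\perp(\bZ^\perp)^\top(\bz-\by)}{nm},
\]
and $\|\mathbf{w}\|^2\le4\tau^4m^2k$.

Let $i$ be regular with $|W_i|\ge\delta$. Then $b_i$ and $m_i$ have the sign of $W_i$, and $|b_i|\ge\delta\sqrt{\lambda/5}$. By~\eqref{eq:mi}, $|m_i|\ge c\min(1,\sqrt\lambda)\ge c_2m$ for a constant $c_2>0$. Moreover,
\[
\frac{|\ip{\bZ_i^\perp}{\bff}|}{|m_i|}=\frac{|\ip{\bze_i^\perp}{\bff}|}{|b_i|}\le\frac{\sqrt5\,\beta}\delta\le\frac{c_1}8 .
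\]
So $\sgn Q_i=\sgn W_i$ unless $|w_i|\ge c_1c_2m/4$. The bound on $\|\mathbf{w}\|$ allows at most $64\tau^4k/(c_1c_2)^2$ such indices. For large $n$, therefore,
\begin{equation}\label{eq:sign}
\sgn Q_i=\sgn W_i\quad\text{for all but at most $k/20$ regular nodes with }|W_i|\ge\delta .
\end{equation}

\textbf{Step 4: upper bound.} Let $H$ count the nodes that are irregular or have $W_i<\delta$. By Step 2, Lemma~\ref{lem:ld}(i) and Markov's inequality, $3H\le ne^{-(1-\eta)I}$ w.h.p.

Since $\bz^+$ and $\by$ are balanced, the nodes on which they differ can be paired, one from each class. In each pair, the node of class $+1$ has a score no larger than its partner's. So at least one of the two has $Q_i\le0$. By~\eqref{eq:sign},
\[
n\err(\bz^+)\le2\,|\{i:Q_i\le0\}|\le2H+\tfrac1{10}\,n\err(\bz).
\]
A fixed point thus has at most $3H$ errors. Lloyd steps preserve admissibility by~\eqref{eq:mono}, so after $t$ steps there are at most $3H+10^{-t}n$ errors. For $t\ge\log n$ the last term is less than $1$, and it can be dropped because the number of errors is an integer.

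Let $\hat\bu$ be a top right singular vector of $\bZ$. On $\mathcal{G}$,
\[
(1-\tau)m\sqrt n\le\|\bZ\hat\bu\|\le(|\ip{\bu}{\hat\bu}|+\tau)m\sqrt n,
\]
so $|\ip{\bu}{\hat\bu}|\ge1-2\tau$. The spectral start $\bz$ maximizes $\ip{\bz}{\bZ\hat\bu}$ over balanced vectors. Hence $\|\bZ^\top\bz\|\ge|\ip{\by}{\bZ\hat\bu}|\ge(1-3\tau)nm$. The maximum of the objective is at most $(1+\tau)nm$, so this start is admissible. This proves (a).

\textbf{Step 5: lower bound.} Decreasing $\eta$ at the outset if necessary, we may assume that $ne^{-(1+\eta)I}\to\infty$. Fix a class, let $Y_i$ be the indicator of $W_i\le-\delta$, and let $L$ be the sum of $Y_i$ over the class. By Lemma~\ref{lem:ld}(ii) and Markov's inequality, w.h.p.\ at least half of the class satisfies the bound in that lemma. Then $\E[L\mid\xi]\ge\frac n4e^{-(1+\eta/4)I}$.

Work conditionally on $\xi$. Each $Y_i$ is a function of the independent edges at $i$, and $Y_i,Y_j$ share only $\bA_{ij}$. With $V_{ij}=\Var\E[Y_i\mid\bA_{ij}]$, this gives $\mathrm{Cov}(Y_i,Y_j)\le(V_{ij}+V_{ji})/2$ for $i\ne j$. Bessel's inequality gives $\sum_{j\ne i}V_{ij}\le\Var Y_i$. Hence $\Var L\le2\E L$. By Chebyshev's inequality, w.h.p.\ $L\ge\frac n8e^{-(1+\eta/4)I}$ for both classes.

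Let $\bz$ be an admissible fixed point with $k$ errors, signed as in Step 3. Suppose some node of class $+1$ with $Q_i<0$ is labeled correctly. Every node of class $-1$ with $Q_j<0$ has a larger score, and so is labeled incorrectly. Thus in at least one class, all nodes with $Q_i<0$ are errors. By~\eqref{eq:sign},
\[
k\ge\tfrac n8e^{-(1+\eta/4)I}-ne^{-2I}-\tfrac k{20},
\]
which proves (b). \qed

\section{Proof of Proposition~\ref{prop:exp}}\label{app:prop}
Let $\alpha=s^2/(1+s^2)$, with $\alpha=1$ if $s=\infty$, and let $J=\alpha\kappa\asymp\min(\kappa,d\lambda)$. The substitution $t=x\gamma\alpha$ gives $I=J\,M(\gamma,\alpha)$, where $M(\gamma,\alpha)=\sup_{x\geq0}F(x;\gamma,\alpha)$ and
\[
F(x;\gamma,\alpha)=\frac{1-e^{x^2\gamma^2\alpha(1-\alpha)/2}\big(\cosh(x\gamma\alpha)-\gamma\sinh(x\gamma\alpha)\big)}{\gamma^2\alpha}.
\]
Every monomial in the power series of the numerator is divisible by $\gamma^2\alpha$. So $F$ extends analytically to $\mathbb{R}\times[0,1]^2$, with $F=x-x^2/2$ when $\gamma\alpha=0$. It is concave in $x$, since the numerator is one minus a moment generating function. Also $F(0)=0$ and $F'(0)=1$, so $F(x)\le x$ and $M>0$.

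If $(\gamma,\alpha)\ne(1,1)$, then $F\to-\infty$ as $x\to\infty$. By concavity, the supremum is attained in a common compact interval for all nearby parameters, so $M$ is continuous there. At $(1,1)$ we have $F=1-e^{-x}$ and $M=1$. Continuity at this point follows from lower semicontinuity and $M\le1/(\gamma^2\alpha)$.

Thus $M$ is positive and uniformly continuous on $[0,1]^2$. It follows that $I\asymp J$, and that $I/I_\infty=\alpha M(\gamma,\alpha)/M(\gamma,1)\to1$ as $s\to\infty$.

For $s=\infty$ we have $W=S/\mu$, so $\Pb(W<0)\le\varepsilon\le\Pb(W\le0)$. The bounds on $\varepsilon$ follow from Lemma~\ref{lem:ld}, whose proof uses only the properties of $F$ and $M$ above. \qed

\section{Proofs of Lemmas~\ref{lem:psi}--\ref{lem:ld}}\label{app:lem}
\begin{proof}[Proof of Lemma~\ref{lem:psi}]
The mean of a projected Gaussian is known in closed form~\citep{presnell}; we derive the version we need. By symmetry the mean is parallel to $\bu$. For $\bx\sim N(t\sqrt d\,\bu,\mathbf{I})$, use $\|\bx\|^{-1}=\sqrt{2/\pi}\int_0^\infty e^{-a^2\|\bx\|^2/2}da$ and
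\[
\E\big[\ip{\bx}{\bu}e^{-a^2\|\bx\|^2/2}\big]=t\sqrt d\,(1+a^2)^{-d/2-1}\exp\Big(-\frac{a^2t^2d}{2(1+a^2)}\Big).
\]
The substitution $x=a\sqrt d/\sqrt{1+a^2}$ gives~\eqref{eq:psi}. Oddness is clear. Monotonicity holds because the cosine between $t\bu+\bze$ and $\bu$ is nondecreasing in $t$.

The kernel $(1-x^2/d)^{(d-1)/2}$ is at most $e^{-x^2/4}$ for $d\ge2$, and its integral is at most $\sqrt\pi$ for every $d$. As $|\partial_t(te^{-x^2t^2/2})|\le1$, the function $\psi_d$ is $\sqrt2$-Lipschitz. The kernel is at least $1-x^2$ on $[0,1]$, so $\psi_d(t)\ge ct$ for $0<t\le1$. With monotonicity, this gives $\psi_d(t)\asymp\min(1,t)$.

For all $\bx\neq-\bu$,
\[
1-\frac{\ip{\bu+\bx}{\bu}}{\|\bu+\bx\|}=\tfrac12\|\bx^\perp\|^2+O(\|\bx\|^3)
\]
with an absolute constant. This is Taylor's theorem for $\|\bx\|\le1/2$ and is trivial otherwise. Take $\bx=\bze/t$ and use $\E\|\bze\|^4\le3$ to obtain the expansion of $1-\psi_d$. For $d\ge2$, the expansion at a large fixed $t$ and monotonicity bound $\psi_d$ away from $1$ on bounded intervals. For $d=1$ this holds because $\psi_1(t)=\Pb(|\xi_1|\le t)$ for $t\geq0$.

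The expansion gives $h_d(t)=1-1/d+O(1/t)$ for large $t$. For bounded $t$ we have $h_d=(t/\psi_d)^2(1-\psi_d^2)\asymp1$. Finally, as $d\to\infty$, dominated convergence gives $\psi_d(t)/t\to(1+t^2)^{-1/2}$ uniformly in $t$. So $h_d\to1$ uniformly on bounded intervals, and hence on $(0,\infty)$ by the estimate for large $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tie}]
Note that $\mu/\kappa^2=1/(\gamma\kappa)$. If this is less than $1$, the event is empty. Otherwise $\gamma\le1/\kappa\to0$. Put $p_+=\max(p,q)$ and $p_-=\min(p,q)$. Then $p_+\le1-c_0/2$, and
\[
\theta:=\frac12\log\frac{p_+(1-p_-)}{p_-(1-p_+)}=O(\gamma).
\]
Let $\widetilde\Pb$ have density proportional to $e^{-\theta S}$ with respect to $\Pb$. Under $\widetilde\Pb$, the $n-1$ possible edges at the node are independent with a common probability in $[p_-,p_+]$. So $S$ has mean $\nu\in[-1,1]$ and variance $V\asymp\Delta$.

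Up to an integer shift, $S$ is a sum of independent Bernoulli variables. The local limit theorem for such sums \citep[see][]{pitman} states that
\[
\sup_{k\in\mathbb{Z}}\Big|\sqrt{2\pi V}\,\widetilde\Pb(S=k)-e^{-(k-\nu)^2/(2V)}\Big|\le C/\sqrt V .
\]
Since $1/\gamma=\sqrt{\Delta/\kappa}=o(\sqrt V)$, we get $\widetilde\Pb(S=k)\asymp V^{-1/2}$ uniformly for $|k|\le1/\gamma$. On this range $e^{\theta k}\asymp1$, so $\Pb(S=k)\asymp\Pb(S=0)$. Therefore
\[
\Pb\Big(0<|S|\le\frac1{\gamma\kappa}\Big)\le\frac{C\,\Pb(S=0)}{\gamma\kappa}\le\frac C\kappa\,\Pb\Big(-\frac1\gamma\le S<0\Big)\le\frac{C\varepsilon}\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ld}]
We use the notation of Appendix~\ref{app:prop}. Recall that we may assume $(\gamma,\alpha)$ converges. Let $F_*$ be the corresponding limit of $F$, so that $I/J\to\sup F_*>0$ and $J\to\infty$. Fix $x\in\mathbb{R}$. With $p_{ij}=\E\bA_{ij}$ and $\chi_j=\sgn(p-q)y_iy_j$, put
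\[
U_j=\exp\big(-x\gamma\sqrt\alpha\,(\sqrt\alpha\,\chi_j+\sqrt{1-\alpha}\,y_i\xi_j)\big)-1 .
\]
These variables are independent, and
\[
\E[e^{-xJW_i}\mid\xi]=\prod_{j\ne i}(1+p_{ij}U_j),\qquad \sum_{j\ne i}p_{ij}\E U_j=-JF(x)+O(1),\qquad \E U_j^2\le C\gamma^2\alpha .
\]
The constants depend on $x$, and the $O(1)$ accounts for the missing term $j=i$.

For $x\ge0$, Markov's inequality gives $\Pb(W\le\delta)\le\exp(-J(F(x)-x\delta)+O(1))$. Choose $x$ with $F_*(x)>(1-\eta/2)\sup F_*$, and then choose $\delta$ small. This proves (i).

In the sparse regime, $\sum_jp_{ij}^2\E U_j^2\le C\max(p,q)J=o(J)$. This sum bounds the variance of $\sum_jp_{ij}U_j$. It also bounds the expected error made in replacing each $\log(1+p_{ij}U_j)$ by $p_{ij}U_j$, because $|\log(1+v)-v|\le v^2$ for $v\ge-1/2$. Hence
\[
J^{-1}\log\E[e^{-xJW}\mid\xi]\to-F_*(x)\quad\text{in probability}.
\]
Every subsequence has a further subsequence along which this holds almost surely for all rational $x$, and then for all real $x$ by convexity.

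The G\"artner--Ellis theorem \citep[Theorem 2.3.6]{dz} says that when the scaled log moment generating functions converge to a finite differentiable function on $\mathbb{R}$, the large deviation principle holds with its Legendre transform as rate. Here that rate is $\Lambda^*(w)=\sup_x(F_*(x)-xw)$. Almost surely along the subsequence,
\[
\liminf J^{-1}\log\Pb(W<-\delta\mid\xi)\ge-\Lambda^*(-2\delta).
\]
Since $p\asymp q$, we have $\lim\gamma<1$, so $F_*(x)/x\to-\infty$ as $x\to\infty$. Together with $F_*(x)\le x$, this shows that the convex function $\Lambda^*$ is finite near $0$, and hence continuous there. As $\Lambda^*(0)=\lim I/J$, every small enough $\delta$ gives (ii).
\end{proof}

\end{document}
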